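# How far the $m$-step greedy algorithm reaches beyond matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-step greedy algorithm of Kabadi and Punnen scans the sorted elements of an independence system in blocks of $m$. Let $g(n,m)$ be the number of independence systems on $n$ labelled elements on which it is optimal for all weights. For $2\le m=o(\sqrt n)$ we construct large families of such systems and prove an upper bound that determines $\log g(n,m)$ within a constant factor. The count changes form at $m_0=2\ln n/\ln\ln n$. In the same range we obtain an asymptotic formula for $\log g(n,m)$, provided that $m/\ln\ln n\to\infty$ and $m/m_0$ is bounded away from 1. We also show that the numbers of trioids ($m=3$) and of matroids have asymptotically equal logarithms.

*Key words:* Matroid, trioid, greedy algorithm, independence system, asymptotic enumeration, entropy

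## 1. Introduction

Let $E=\{1,\dots,n\}$ and let $(E,\mathcal F)$ be an independence system, that is, a nonempty family $\mathcal F\subseteq 2^E$ closed under taking subsets. Given $w:E\to\mathbb R$, we seek a member of $\mathcal F$ of maximum total weight. Kabadi and Punnen [9] proposed the following method.

**Algorithm 1: The $m$-step greedy algorithm**

```
Sort E by nonincreasing weight;
Cut the list into consecutive blocks of size m (the last may be shorter);
X ← ∅;
for each block A, in order, do
    add to X a heaviest Y ⊆ A such that X ∪ Y ∈ F;
Output X
```

For $m=1$ this is the usual greedy algorithm, which is optimal for all weights exactly on matroids [6]. Kabadi and Punnen observed that $m=2$ gives nothing new. For $m=3$ they found a strictly larger class, the *trioids*, and gave its axioms and its polytope. They left $m\ge4$ open.

We measure the gain from larger blocks by the number $g(n,m)$ of systems on $E$ on which Algorithm 1 is always optimal. Put $N=\binom n{\lfloor n/2\rfloor}$, and write $\log$ for the binary logarithm. The number $M_n=g(n,2)$ of matroids satisfies

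$$\frac Nn\le\log M_n\le(2+o(1))\frac Nn. \tag{1}$$

The lower bound combines a construction of Knuth [10] with the codes of Graham and Sloane [7]. The upper bound is due to Bansal, Pendavingh and van der Pol [2]. We know of no published estimate of this kind for $m\ge3$.

In this paper we determine the order of $\log g(n,m)$ for all $2\le m=o(\sqrt n)$. For most of these $m$ our constructions are optimal even in the leading constant. With $m_0=2\ln n/\ln\ln n$ and fixed $\varepsilon>0$, we obtain in particular

$$\frac nN\log g(n,m)\sim\begin{cases}m&\text{if }\ln\ln n\ll m\le(1-\varepsilon)m_0,\\[2pt] (m/e)\,n^{-2/m}\log n&\text{if }(1+\varepsilon)m_0\le m\ll\ln n,\\[2pt] m\log(n/m)&\text{if }\ln n\ll m\ll\sqrt n.\end{cases}$$

Below $m_0$ the count is attained by subfamilies of one structured family of dependent sets. Above $m_0$ it is attained by random families. We also prove that $\log g(n,3)\sim\log M_n$, whereas $g(n,6)\ge g(n,3)^{3/2-o(1)}$.

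Section 3 gives the constructions. Section 4 encodes the systems to be counted by a matroid, a packing and a short correction. Section 5 counts packings, and Section 6 combines the bounds.

## 2. Notations and Basic Definitions

We write $X+e$ and $X-e$ for adding and removing an element, and $[j]=\{1,\dots,j\}$. The *rank* of $\mathcal F$ is the largest size of a member, and $\mathcal F_k$ is the family of members of size $k$. In asymptotic statements $n\to\infty$, and $m=m(n)$ satisfies $2\le m=o(\sqrt n)$. Throughout,
$$d=\lfloor m/2\rfloor,\qquad \ell=\ln n.$$

**Definition 1** *An $m$-step greedy system is an independence system on which every run of Algorithm 1 is optimal, for every weight function.*

The treatment of ties does not affect our bounds. The constructions work for every run, and the upper bound uses only one optimal run for each weight function.

**Definition 2** *A family of $k$-subsets of $E$ is a $q$-packing if every $(k+1)$-set contains at most $q$ of its members. It is two-sided if, in addition, every $(k-1)$-set lies in at most $q$ of its members.*

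**Definition 3** *The function $Q_q(x)=e^{-x}(ex/q)^q$ increases from 0 to 1 on $[0,q]$. Let $\lambda_q\in(0,q)$ be the solution of $Q_q(\lambda_q)=1/n$, and put*
$$\Lambda=\lambda_d\log(n/m).$$

By Chernoff's bound [1], a binomial variable with mean at most $x\le q$ is at least $q$ with probability at most $Q_q(x)$.

**Observation 1** *The following hold for positive integers $q$.*

*(1) $(q/e)n^{-1/q}\le\lambda_q\le qn^{-1/q}$. In particular, $\lambda_q=o(\ell^{-2})$ if $q\le\ell^{2/3}+1$, and $\lambda_q\ge q/e^2$ if $q\ge\ell$.*

*(2) $\lambda_q\sim(q/e)n^{-1/q}$ if $q=o(\ell)$, and $\lambda_q\sim q$ if $q/\ell\to\infty$.*

*(3) $\lambda_{q+1}\sim\lambda_q$ if $q\ge\ell^{2/3}$.*

*(4) $Q_q(x)\ge e^{\eta^2q/2}Q_q((1-\eta)x)$ for $0<x\le q$ and $0<\eta<1$.*

**Proof.** The number $y=\ln(q/\lambda_q)$ solves $y-1+e^{-y}=\ell/q$, which gives (1) and (2). This equation defines $y$ as a uniformly continuous function of $\ell/q\in[0,\infty)$. In (3), replacing $q$ by $q+1$ changes $\ell/q$ by $o(1)$, so (3) follows. The ratio of the two values of $Q_q$ in (4) is $e^{-\eta x}(1-\eta)^{-q}\ge e^{\eta^2q/2}$. ■

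## 3. Constructions of $m$-step Greedy Systems

We start by turning packings into greedy systems. For $d=1$ the systems below are the sparse paving matroids used by Knuth [10].

**Theorem 2** *Let $c\ge0$ be a multiple of $m$ with $c+m\le n$, and let $r=c+d$. If $\mathcal S$ is a two-sided $d$-packing of $r$-sets, then $\mathcal F=\{X:|X|\le r\}-\mathcal S$ is an $m$-step greedy system.*

**Proof.** Number the elements in the order of the run. If at most $c$ weights are positive, the algorithm takes all the positive elements and is optimal. Otherwise it takes $[c]$ in its first $c/m$ iterations. It then suffices to find an optimal $X$ with $[c]\subseteq X\subseteq[c+m]$.

Among optimal sets of positive elements, choose $X$ with the smallest sum of indices. If $|X|<r$, then $X$ is an initial segment of size at least $c$, as required. Suppose $|X|=r$.

If some $e\in[c]$ is missing from $X$, then $X+e$ has at least $d+1$ elements $x>c$, and $X+e-x\notin\mathcal S$ for one of them. If some $x\in X$ exceeds $c+m$, then at least $d+1$ elements $e\in[c+m]$ lie outside $X$, and $X-x+e\notin\mathcal S$ for one of them. Either exchange lowers the sum of indices without lowering the weight, a contradiction. ■

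**Example 1** *Take $n\ge m=4$, $r=2$ and $\mathcal S=\{\{1,2\},\{1,3\}\}$. The resulting 4-step greedy system is not a matroid, since $\{1\}$ cannot be augmented from $\{2,3\}$.*

For the rest of this section fix $r\equiv d\pmod m$ with $|r-n/2|\le m$. Then $\binom nr\sim N$.

Every subfamily of a two-sided packing is again one, so a single large packing yields many systems. Part (1) below comes directly from [7]. Part (2) gains a factor of two, by a method in the spirit of the partitioning construction for constant weight codes [3].

**Theorem 3** *There is a two-sided $d$-packing of $r$-sets of size at least*

*(1) $(1-o(1))dN/n$ in all cases;*

*(2) $(2-o(1))dN/n$ if $d/\ln\ell\to\infty$ and $d\le\ell$.*

**Proof.** Classify the $r$-sets by the sum of their elements modulo $n$. Each class is a two-sided 1-packing, and the union of the $d$ largest classes proves (1).

For (2), fix $0<\varepsilon<1/4$ and put
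$$K=\lceil\ell^2\rceil,\qquad t=\lfloor n/K\rfloor,\qquad h=\lceil(1+4\varepsilon)K/(2d)\rceil.$$
Partition $E$ into parts $E_1,\dots,E_t$ of size $K$ or $K+1$. Call $Y\subseteq E_i$ *balanced* if $\big||Y|-K/2\big|\le\varepsilon K$. Each $Z\subseteq E_i$ defines two *stars*: the balanced subsets of $E_i$ obtained by adding one element to $Z$, and those obtained by removing one. A star has at most $(1/2+\varepsilon)K+2$ members.

Give each balanced set $Y$ an independent uniform colour $\chi(Y)\in\mathbb Z_h$. For large $n$, a given colour occurs in a given star at most $(1-\varepsilon)d$ times in expectation. By Observation 1(4) with $x=q=d$, the probability that some colour occurs more than $d$ times in that star is at most $p=he^{-\varepsilon^2d/2}$.

Each star meets at most $D=(K+1)^2$ others, and $ep(D+1)\le1$ because $d/\ln\ell\to\infty$. The Lovász local lemma [1] therefore gives a colouring in which no star has more than $d$ members of any one colour.

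For each $r$-set $X$ with all $X\cap E_i$ balanced, define
$$\sigma(X)=\Big(\sum_i i\,|X\cap E_i|\bmod t,\ \ \sum_i\chi(X\cap E_i)\bmod h\Big).$$
Each fibre of $\sigma$ is a two-sided $d$-packing. Indeed, for a fixed $(r-1)$-set $I$, the first coordinate of $\sigma(I+y)$ determines the part $E_i$ containing $y$. The second then determines the colour of $(I\cap E_i)+y$, which leaves at most $d$ choices of $y$. The same argument applies to removing an element from a fixed $(r+1)$-set.

By Hoeffding's inequality for sampling without replacement [8], $\sigma$ is undefined on a fraction at most $2te^{-\varepsilon^2K}=o(1)$ of the $r$-sets. There are $th\le(1+4\varepsilon+o(1))n/(2d)$ fibres. Take the largest, and let $\varepsilon\to0$. ■

**Theorem 4** *If $\lambda_d\ge\ell^{-2}$, the number $P$ of two-sided $d$-packings of $r$-sets satisfies $\log P\ge(2-o(1))\Lambda N/n$.*

**Proof.** By Observation 1(1), $d\to\infty$ and $d/\lambda_d\le\ell^3$ for large $n$. Fix a small $\varepsilon>0$, and choose each $r$-set independently with probability $p=2(1-2\varepsilon)\lambda_d/n$. Note that $\log(1/p)\sim\log(n/m)$.

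Discard a chosen set $X$ if one of its $(r-1)$-subsets or $(r+1)$-supersets is incident with at least $d$ other chosen sets. The remaining sets form a two-sided $d$-packing.

There are $n$ such subsets and supersets of $X$, each incident with at most $n/2+m$ other $r$-sets. Hence, given that $X$ is chosen, it is discarded with probability at most
$$nQ_d((1-\varepsilon)\lambda_d)\le e^{-\varepsilon^2d/2}=:\delta=o(1).$$
The chosen family is determined by the remaining and the discarded families. With $H$ the binary entropy function, subadditivity of entropy gives
$$\binom nrH(p)\le\log P+\binom nrH(\delta p).$$
Here $H(p)\sim p\log(n/m)$ and $H(\delta p)=o(H(p))$. Letting $\varepsilon\to0$ completes the proof. ■

## 4. Encoding an $m$-step Greedy System

We now turn to the upper bound. It rests on the following weakening of basis exchange.

**Definition 4** *Let $\mathcal A$ be a nonempty family of $k$-sets and let $0\le c<k$. A face of $\mathcal A$ is a subset of a member. The family is $c$-exchangeable if, for every face $T$ of size $c$ and every $X\in\mathcal A$, some $X'\in\mathcal A$ satisfies $T\subseteq X'\subseteq T\cup X$. A set is clean if all its subsets of size at most $c$ are faces.*

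For $c=k-1$ this is the basis exchange axiom. Part (4) below records a few dependent sets that force the others, an idea used for matroids in [2,13].

**Theorem 5** *Let $\mathcal A$ be a $c$-exchangeable family of $k$-sets.*

*(1) The exchange property holds for all faces $T$ with $|T|\le c$.*

*(2) The faces of size at most $c$ form a matroid.*

*(3) For a $(k+1)$-set $W$, put $C(W)=\{x\in W:W-x\in\mathcal A\}$. If $C(W)$ is nonempty and clean, then $|C(W)|>c$.*

*(4) Let $\mathcal U$ be a family of clean $k$-sets and let $q>k-c$ be an integer. There is a $q$-packing $\mathcal G\subseteq\mathcal U$ such that $\mathcal U-\mathcal A$ consists of $\mathcal G$ and those members of $\mathcal U$ that lie in a $(k+1)$-set containing $q$ members of $\mathcal G$.*

**Proof.** For (1), choose a member $X'\supseteq T$ with $X'-(T\cup X)$ as small as possible. If this difference contains an element $e$, take a $c$-set $T'$ with $T\subseteq T'\subseteq X'-e$. Exchange applied to $T'$ and $X$ gives a better choice of $X'$.

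For (2), let $I,J$ be faces with $|I|<|J|\le c$. Take a member $X\supseteq J$, and then by (1) a member $X'$ with $I\subseteq X'\subseteq I\cup X$. We have
$$|X-X'|=|X'-X|\le|I-J|<|J-I|.$$
So $X'$ contains some $e\in J-I$, and $I+e$ is a face.

For (3), suppose $|C(W)|\le c$. Then $C(W)$ is a face, and $W$ contains a member of $\mathcal A$. By (1), some member $W-x$ contains $C(W)$. This is impossible, since $x\in C(W)$.

For (4), let $\mathcal G$ be a maximal $q$-packing in $\mathcal U-\mathcal A$. By maximality, every other member of $\mathcal U-\mathcal A$ lies in a $(k+1)$-set containing $q$ members of $\mathcal G$. Conversely, let $W$ be such a set. Then $C(W)$ lies in each of these $q$ members, so it is clean and has at most $k+1-q\le c$ elements. By (3) it is empty, so $W$ contains no member of $\mathcal A$. ■

As in [9], we extract exchange properties from the algorithm by choosing suitable weights. Part (2) also needs a continuity argument.

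**Theorem 6** *Let $\mathcal F$ be an $m$-step greedy system of rank $r$, and let $T\subseteq E$ have size divisible by $m$.*

*(1) If $T\in\mathcal F$, $k\ge|T|$ and $X\in\mathcal F_k$, then some $X'\in\mathcal F_k$ satisfies $T\subseteq X'\subseteq T\cup X$.*

*(2) If $X\in\mathcal F_r$ and $T$ contains a maximal independent subset $Y$ of $T\cup X$, then some $X'\in\mathcal F_r$ satisfies $T\cap X\subseteq X'\subseteq T$.*

**Proof.** For (1), use weight $1+1/(n+1)$ on $T$, weight 1 on $X-T$, and weight $-1$ elsewhere. The output contains $T$, lies in $T\cup X$, and has weight at least $k$. It therefore has at least $k$ elements, and a suitable subset serves as $X'$.

For (2), let $u\in[1,\infty)^T$ give the weights on $T$. Let $\varphi(u)$ be the optimal value when $X-T$ has weight 1 and the remaining elements have weight $-1$. Let $\psi(u)$ be the optimal value when all elements outside $T$ have weight $-1$.

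Suppose that the entries of $u$ exceed 1 and have distinct subset sums. Then the first $|T|/m$ iterations select the same set $I\subseteq T$ in both instances. The two outputs are $I\cup J$, for some $J\subseteq X-T$, and $I$. Thus the continuous function $\varphi-\psi$ takes integer values on a dense subset of a connected domain, and so it is constant.

With $u=n+1$ on $Y$ and $u=1$ on $T-Y$, the set $Y$ is optimal in both instances. Hence $\varphi=\psi$ everywhere. Now take $u=2$ on $T\cap X$ and $u=1$ on $T-X$. Some independent $X'\subseteq T$ has weight
$$|X'|+|X'\cap X|=\psi(u)=\varphi(u)\ge r+|T\cap X|.$$
This forces $|X'|=r$ and $T\cap X\subseteq X'$. ■

**Corollary 7** *Let $\mathcal F$ be an $m$-step greedy system of rank $r$, and put $c=m\lfloor r/m\rfloor$. If $c=r$, then $\mathcal F$ is a matroid. If $c<r$, the following hold.*

*(1) Every maximal independent set has more than $c$ elements.*

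*(2) $\mathcal F_k$ is $c$-exchangeable for $c<k\le r$, and its faces of size at most $c$ are exactly the independent sets of size at most $c$.*

*(3) If $c+m\le n$, every $(c+m)$-set containing a maximal independent set contains a member of $\mathcal F_r$. Moreover, the complements of the members of $\mathcal F_r$ form an $(n-c-m)$-exchangeable family.*

**Proof.** Let $Y$ be a maximal independent set with $|Y|\le c$. By Theorem 6(2), any $c$-set $T\supseteq Y$ contains a member of $\mathcal F_r$. Hence $c=r$ and $Y=T$. This proves (1), and shows that all maximal sets have size $r$ when $c=r$.

Suppose $c=r$ and basis exchange fails for $X,X'\in\mathcal F_r$ and $e\in X'-X$. Then $X'-e$ is a maximal independent subset of $(X'-e)\cup X$. For $x\in X-X'$, Theorem 6(2) shows that $T=X'-e+x$ is independent, a contradiction. So $\mathcal F$ is a matroid.

When $c<r$, part (1) shows that every independent set of size at most $c$ extends to an independent $c$-set. Part (2) now follows from Theorem 6(1). Part (3) is Theorem 6(2) with $|T|=c+m$, together with complementation. ■

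The next result shows that little freedom remains once the largest independent sets are known.

**Theorem 8** *Let $n$ be large, let $n/4\le r\le3n/4$, and suppose $m\nmid r$. For any family $\mathcal B$, at most $2^{O(m^3\ell N/n^2)}$ $m$-step greedy systems of rank $r$ have $\mathcal F_r=\mathcal B$.*

**Proof.** Let $\mathcal F$ be such a system and put $c=m\lfloor r/m\rfloor\ge n/5$. By Corollary 7(2), cleanness means the same for all $\mathcal F_k$ with $c<k\le r$.

For $c<k<r$, let $\mathcal U_k$ consist of the clean $k$-sets $Y$ such that $Y$ is not a face of $\mathcal B$ and every $(c+m)$-superset of $Y$ contains a member of $\mathcal B$. These families depend only on $\mathcal B$. By Corollary 7, they contain every maximal independent set outside $\mathcal B$.

Apply Theorem 5(4) to $\mathcal F_k$ and $\mathcal U_k$. It gives an $m$-packing $\mathcal G_k\subseteq\mathcal U_k$ that determines $\mathcal U_k\cap\mathcal F$. Thus $\mathcal B$ and $\bigcup_k\mathcal G_k$ determine $\mathcal F$. If $\mathcal W_k$ is the family of $(k+1)$-sets containing a member of $\mathcal U_k$, double counting gives
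$$(n-k)|\mathcal G_k|\le m|\mathcal W_k|. \tag{2}$$

Put $f(A)=\max_{X\in\mathcal B}|A\cap X|$, and call $x\in A$ *critical* in $A$ if $f(A-x)<f(A)$. We claim that if $|A|\le c+m$ and $A$ contains some $Y\in\mathcal U_k$, then $A$ has fewer than $m$ critical elements.

To see this, choose $X\in\mathcal B$ maximizing $|X\cap A|$ and, subject to that, $|X\cap Y|$. Take $e\in Y-X$, and let $C=C(X+e)$ with respect to $\mathcal B$. Then $e\in C$. Also $C\subseteq Y$, since for $x\in C-Y$ the set $X+e-x$ would be a better choice than $X$. So $C$ is clean, and $|C|>c$ by Theorem 5(3). No $x\in C$ is critical, because $X+e-x$ avoids $x$ and meets $A$ in $f(A)$ elements. The claim follows.

Now order $E$ uniformly at random as $e_1,\dots,e_n$, and put $A_j=\{e_1,\dots,e_j\}$. For $j>c$, let $D_j$ be the event that $A_j$ has fewer than $m$ critical elements and $e_j$ is one of them. Given $e_{j+1},\dots,e_n$, the event $D_j$ has probability at most $m/c$, and all $D_i$ with $i>j$ are determined. Hence any $a$ of these events occur together with probability at most $(m/c)^a$.

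If $A_{k+1}\in\mathcal W_k$, then $f(A_{k+1})\le k$ and $f(A_{c+m})=r$. Since $f$ grows by at most one per step, the claim shows that at least $r-k$ of the events $D_{k+2},\dots,D_{c+m}$ occur. Therefore
$$|\mathcal W_k|\le(m^2/c)^{r-k}N.$$
As $m^2/c=o(1)$, summing (2) over $k$ gives $\sum_k|\mathcal G_k|\le\tau:=40m^3N/n^2$. The number of families of at most $\tau$ subsets of $E$ is at most $(e2^n/\tau)^\tau\le n^{3\tau}$. ■

## 5. The Number of Packings

In this section $1\le q\le\sqrt n$ and $n/4\le k\le3n/4$, and all estimates are uniform in $q$ and $k$.

Call the $k$-sets *points*, and let $V$ be the set of points. The $s=k+1$ points inside a $(k+1)$-set form a *line*. There are $|V|(n-k)/s$ lines, and two points lie on at most one common line. A $q$-packing is a set with at most $q$ points on each line.

For $0<z\le1$, choose a $q$-packing $\mathcal S$ with probability proportional to $z^{|\mathcal S|}$. Let $x(z)\le q$ be the expected number of its points on a line, which by symmetry is the same for all lines. Put
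$$\rho=\frac z{1+z},\qquad \lambda'=\max\{\lambda_q,\ell^{-2}\}.$$
Deleting a point preserves a packing. Hence, given the status of any set of other points, a point belongs to $\mathcal S$ with probability at most $\rho$.

We bound $x(z)$ and then integrate, as in the occupancy method [5]. To obtain the bound we reveal a random set of points, which makes the others nearly pairwise independent. This device comes from [12,14]. Related conditioning arguments for independent sets in hypergraphs appear in [4,11]. The additional step here is to show that near pairwise independence forces the count on a line to have a tail at least as heavy as a Poisson tail.

**Theorem 9** *Fix $0<\eta<1/4$ and let $n$ be sufficiently large. For every $z\in(0,1]$, every closed subinterval of $[\eta,1-\eta]$ of length $\eta$ contains a number $t$ with*
$$(1-2\eta)x(z)\le\frac{\lambda'}{(1-\eta)t}+\frac{q\rho}{1-t}. \tag{3}$$

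**Proof.** Write $x=x(z)$, and let $\xi_v$ be the indicator of $v\in\mathcal S$. Entropy and mutual information use natural logarithms in this proof.

**Step (1): Choice of $t$.** Let $\Omega\subseteq V$ contain each point independently with probability $t$, independently of $\mathcal S$. Define
$$h_v(t)=\mathbb E_\Omega H(\xi_v\mid\xi_{\Omega-v}),\qquad I_{uv}(t)=\mathbb E_\Omega I(\xi_u;\xi_v\mid\xi_{\Omega-u-v}).$$
Differentiating the polynomial $h_v$ gives $h_v'(t)=-\sum_{u\ne v}I_{uv}(t)$. Also $0\le h_v(1)\le h_v(0)\le(q/s)\ln(es)$, since $\Pr(v\in\mathcal S)\le q/s$.

Sum over $v$ and integrate over the given interval. For some $t$ in it, the sum of $I_{uv}(t)$ over ordered pairs, divided by the number of lines, is at most
$$\delta=\frac{q\ln(es)}{\eta(n-k)}.$$
Fix this $t$.

Let $L$ be an independent uniformly random line, and let $\omega=(L,\Omega,\mathcal S\cap\Omega)$. Put $p_v=\Pr(v\in\mathcal S\mid\omega)$ and $p_{uv}=\Pr(u,v\in\mathcal S\mid\omega)$. Write $\sum^*$ for a sum over ordered pairs of distinct points of $L-\Omega$.

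The relative entropy of two distributions $(a_i)$ and $(a_i')$ is at least $\sum_i(\sqrt{a_i}-\sqrt{a_i'})^2$. Apply this to the conditional law of $(\xi_u,\xi_v)$ and the product of its marginals. Since each pair lies on at most one line,
$$\mathbb E\sum\nolimits^*\big(\sqrt{p_{uv}}-\sqrt{p_up_v}\big)^2\le\delta. \tag{4}$$

**Step (2): A recursion.** Let $J=|\mathcal S\cap L\cap\Omega|$ and $Z=|(\mathcal S\cap L)-\Omega|$. Put
$$\theta=\frac{1-t}t,\qquad\pi_j=\Pr(J=j),\qquad\alpha_j=\mathbb E[Z\mathbf 1_{J=j}],$$
and put $b_j=\alpha_j/\pi_j\le q$ when $\pi_j>0$. Given $|\mathcal S\cap L|$, the variable $J$ is binomial with success probability $t$. Comparing consecutive binomial probabilities gives
$$\alpha_j=\theta(j+1)\pi_{j+1},\qquad\mathbb E[Z(Z-1)\mathbf 1_{J=j}]=\theta(j+1)\alpha_{j+1}. \tag{5}$$

Suppose $\alpha_j>0$. Since $\omega$ determines $J$, (5) gives
$$\mathbb E\Big[\mathbf 1_{J=j}\sum\nolimits^*p_{uv}\Big]=\alpha_jb_{j+1}.$$
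Let $\bar Z=\mathbb E[Z\mid\omega]=\sum_{v\in L-\Omega}p_v$. Each term is at most $\rho$, so $\sum^*p_up_v\ge\bar Z^2-\rho\bar Z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbf 1_{J=j}\sum\nolimits^*p_up_v\Big]\ge\frac{\alpha_j^2}{\pi_j}-\rho\alpha_j=\alpha_j(b_j-\rho).$$
The triangle inequality in $L^2$ and (4) now give
$$\sqrt{b_{j+1}}\ge\sqrt{\max\{b_j-\rho,0\}}-\sqrt{\delta/\alpha_j},$$
and hence
$$b_{j+1}\ge b_j-\rho-2\sqrt{q\delta/\alpha_j}. \tag{6}$$

**Step (3): Comparison with a Poisson law.** Suppose that (3) fails. Then
$$\mu:=t\Big((1-2\eta)x-\frac{q\rho}{1-t}\Big)\quad\text{satisfies}\quad\frac{\lambda'}{1-\eta}<\mu\le q.$$
With $y=\mathbb EZ=(1-t)x$ we have $y\ge\theta\mu=(1-2\eta)y-q\rho\ge\eta\ell^{-2}$.

Let $\nu_j=e^{-\mu}\mu^j/j!$, so that $\nu_q\ge Q_q(\mu)/(e\sqrt q)$. If $q\ge\ell^{2/3}$, Observation 1(4) gives $nQ_q(\mu)\ge e^{\eta^2q/2}$. Otherwise $Q_q(\mu)\ge(\mu/q)^q\ge\ell^{-3q}=n^{-o(1)}$. In both cases
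$$\frac{n\nu_q}{q^6\ell^9}\to\infty. \tag{7}$$

Now $\sum_j\alpha_j=y$, and $\alpha_j=0$ for $j\ge q$. The indices with $b_j<(1-\eta)y$ contribute at most $(1-\eta)y$ to this sum. So some $i<q$ has $b_i\ge(1-\eta)y$ and $\alpha_i\ge\eta y/q$. In particular $\pi_i\ge\eta y/q^2$.

We prove by induction that, for $i\le j\le q$,
$$\pi_j\ge\pi_i\frac{\nu_j}{\nu_i},\qquad b_j\ge(1-\eta)y-(j-i)\Big(\rho+\frac{\eta y}q\Big)\ge\theta\mu. \tag{8}$$
This holds for $j=i$. Assume it for some $j<q$. By (5),
$$\pi_{j+1}=\frac{\pi_jb_j}{\theta(j+1)}\ge\frac{\pi_j\mu}{j+1},$$
which gives the first inequality for $j+1$.

The Poisson law is unimodal, so $\nu_j/\nu_i\ge\min\{1,\nu_q/\nu_i\}\ge\nu_q$. Therefore
$$\alpha_j=\pi_jb_j\ge\frac{\eta^3\nu_q}{q^2\ell^4}.$$
Since $\delta=O(q\ell/n)$ for fixed $\eta$, (7) yields $2\sqrt{q\delta/\alpha_j}\le\eta^2/(q\ell^2)\le\eta y/q$. Now (6) gives the second inequality for $j+1$.

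At $j=q$, (8) gives $\alpha_q=\pi_qb_q>0$, a contradiction. ■

**Theorem 10** *The number $P$ of $q$-packings of $k$-sets satisfies*
$$\log P\le(2+o(1))\big(q+\lambda_q\log(n/q)\big)\frac Nn.$$

**Proof.** The derivative of $\ln\sum_{\mathcal S}z^{|\mathcal S|}$ is $\mathbb E|\mathcal S|/z$, so
$$\ln P=\frac{|V|}s\int_0^1\frac{x(z)}z\,dz,\qquad\frac{|V|}s=\frac1{n+1}\binom{n+1}{k+1}\le\frac{2N}n.$$
Fix a small $\eta$ and split the integral into three ranges.

(i) On $(0,\lambda'/s]$ we have $x(z)\le sz$. This range contributes at most $\lambda'$.

(ii) On $[\lambda'/s,\eta^2]$, Theorem 9 with the interval $[1-2\eta,1-\eta]$ gives $x(z)\le(1+O(\eta))(\lambda'+qz/\eta)$. This range contributes at most $(1+O(\eta))(\lambda'\ln(s/\lambda')+\eta q)$.

(iii) On $[\eta^2,1]$, Theorem 9 with the interval $[\eta,2\eta]$ gives $x(z)\le(1+O(\eta))(\lambda'/\eta+q\rho)$. This range contributes at most $O_\eta(\lambda')+(1+O(\eta))q\ln2$.

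By Observation 1(1), $1\le q/\lambda'\le\ell^3$, so $\ln(s/\lambda')\sim\ln(n/q)\to\infty$. Also $(\lambda'-\lambda_q)\ell=o(1)$. The integral is therefore at most
$$(1+O(\eta)+o(1))\big(q\ln2+\lambda_q\ln(n/q)\big).$$
Divide by $\ln2$ and let $\eta\to0$. ■

## 6. The Number of $m$-step Greedy Systems

We can now prove the main theorem.

**Theorem 11** *Let $2\le m=o(\sqrt n)$ and $d=\lfloor m/2\rfloor$, and let $\Lambda$ be as in Definition 3. Then*
$$(1-o(1))\max\{d,2\Lambda\}\le\frac nN\log g(n,m)\le(1+o(1))(2d+4+2\Lambda).$$
*If also $m/\ln\ln n\to\infty$, the lower bound holds with $\max\{2d,2\Lambda\}$.*

**Proof.** Distinct packings give distinct systems in Theorem 2. The subfamilies of the packings in Theorem 3 give the lower bound $d$ in all cases, and $2d$ when $d/\ln\ell\to\infty$ and $d\le\ell$. Theorem 4 gives $2\Lambda$ unless $\lambda_d<\ell^{-2}$, in which case $2\Lambda<d$ for large $n$. If $d>\ell$, then $\Lambda/d\to\infty$, so the bound $2\Lambda$ implies the bound $2d$.

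For the upper bound, we classify the systems by their rank $r$.

**Case (1)** $m\mid r$: By Corollary 7 there are at most $M_n$ such systems.

**Case (2)** $m\nmid r$, and $r<n/4$ or $r>3n/4$: By Corollary 7(1), for large $n$ all maximal independent sets have size outside $[n/3,2n/3]$. There are $o(N/n)$ such subsets of $E$, and hence $2^{o(N/n)}$ systems.

**Case (3)** $m\nmid r$ and $n/4\le r\le3n/4$: Put $c=m\lfloor r/m\rfloor$. One of $r-c$ and $c+m-r$ is at most $d$. By Corollary 7, either $\mathcal F_r$ or its family of complements is a $c'$-exchangeable family $\mathcal A$ of $k$-sets with $k-c'\le d$. The choice between them, and the values of $k$ and $c'$, depend only on $n$, $m$ and $r$.

The matroid in Theorem 5(2) determines the family $\mathcal U$ of all clean $k$-sets, and $\mathcal A\subseteq\mathcal U$. By Theorem 5(4), one $(d+1)$-packing then determines $\mathcal A$, and hence $\mathcal F_r$.

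There are at most $n$ values of $r$. By (1), Theorem 10 and Theorem 8, the logarithm of the number of systems in this case is at most $N/n$ times
$$2+o(1)+(2+o(1))\Big(d+1+\lambda_{d+1}\log\frac n{d+1}\Big)+O\Big(\frac{m^3\ell}n\Big).$$
By parts (1) and (3) of Observation 1, $\lambda_{d+1}\log(n/(d+1))=(1+o(1))\Lambda+o(1)$. The last term is $o(1)$ if $d\le\ell$. If $d>\ell$, then $\Lambda$ has order $m\ell$, so the last term is $o(\Lambda)$ because $m^2=o(n)$.

Adding the three cases gives the upper bound. ■

In particular, $\log g(n,m)=\Theta((m+\Lambda)N/n)$ throughout the range. Away from $m_0=2\ln n/\ln\ln n$, one of the two terms dominates.

**Corollary 12** *Fix $0<\varepsilon<1$.*

*(1) If $m/\ln\ln n\to\infty$ and $m\le(1-\varepsilon)m_0$, then $\log g(n,m)\sim mN/n$.*

*(2) If $(1+\varepsilon)m_0\le m=o(\sqrt n)$, then $\log g(n,m)\sim2\Lambda N/n$. In this range $2\Lambda\sim(m/e)n^{-2/m}\log n$ when $m=o(\ln n)$, and $2\Lambda\sim m\log(n/m)$ when $m/\ln n\to\infty$.*

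**Proof.** By Observation 1(1), $\Lambda/d=\Theta(\ell n^{-1/d})$. In (1), $n^{-1/d}\le\ell^{-1/(1-\varepsilon)}$, so $\Lambda=o(d)$. In (2), $n^{-1/d}\ge\ell^{-1/(1+\varepsilon)-o(1)}$, so $d=o(\Lambda)$. Theorem 11 gives the two formulas for $\log g(n,m)$. The evaluations of $\Lambda$ follow from Observation 1(2), since $n^{-1/d}\sim n^{-2/m}$ when $m\ge m_0$. ■

For trioids we can compare directly with matroids, although (1) does not determine the leading constant of either count.

**Corollary 13** *The number of trioids satisfies*
$$\log g(n,3)=\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\log M_n.$$
*For $6\le m=o(\sqrt n)$ we have $g(n,m)\ge g(n,3)^{3/2-o(1)}$.*

**Proof.** Every matroid is a trioid [9], so $g(n,3)\ge M_n$. For $m=3$, the family $\mathcal A$ in Case (3) has $k-c'=1$ and so satisfies basis exchange. Passing to the dual if necessary, $\mathcal F_r$ is the family of bases of a matroid. Theorem 8 and Cases (1) and (2) then give $g(n,3)\le M_n2^{O(\ell N/n^2)}$. The first statement follows from $\log M_n\ge N/n$.

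For the second, $\log g(n,3)\le(2+o(1))N/n$ by (1), while Theorem 11 gives $\log g(n,m)\ge(3-o(1))N/n$. ■

## 7. Conclusion

For $2\le m=o(\sqrt n)$ we have determined, within a constant factor, the logarithm of the number of systems on which the $m$-step greedy algorithm is always optimal. On this scale trioids add nothing asymptotically to matroids. Larger blocks gain a factor of order $m$ below $2\ln n/\ln\ln n$, and a factor of order $m\log n$ once $m\ge\ln n$. In the ranges of Corollary 12, the examples of Theorem 2 already account for the whole leading term.

Our bounds do not determine the leading constant when $m=O(\ln\ln n)$, or when $\Lambda$ and $m$ have the same order. We also do not know whether $\log g(n,4)$ exceeds $\log M_n$ by a factor bounded away from 1. Finally, we have not treated $m$ of order $\sqrt n$ or more, where the rank used in our constructions can lie too far from $n/2$ for $\binom nr\sim N$ to hold.
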